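# Computing with Cut Points: The Cost of Heap Symmetry in the Presence of Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checkers save work by identifying isomorphic heaps. For recursive programs with a bounded visible heap they must also record cut points, the objects through which pending calls refer to that heap. We ask how much of the saving survives.

We study programs made of two parts. A *library* of straight-line, non-allocating operations rearranges the objects of a heap while preserving its shape, and so generates a permutation group $G$. A recursive, nondeterministic *client* with two local variables reads the heap and calls the operations. Such a program has polynomially many visible heaps up to isomorphism. We prove that for every library, the worst-case deterministic time needed to decide whether a client can terminate lies between $|G|^{1/16}$ and $|G|^{O(1)}$, up to factors polynomial in the program size. No assumption is made on $G$ or on complexity classes. We also bound from below the size of any pushdown system that represents clients step for step. Finally, we show that programs with one reference field and linear allocation recognize exactly the sets of list lengths $k$ that are decidable in time $k^{O(k)}$.

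## 1 Introduction

A program cannot distinguish two heaps that differ only in the identities of their objects, so a model checker needs to explore just one of them [9]. The saving can be large. With one reference field, $k$ objects can be arranged in at least $k!$ ways. Yet with $v$ variables there are at most $(k+1)^{2v}$ non-isomorphic heaps with at most $k$ reachable objects: for each variable in turn, it suffices to say how many new objects lie on its path and where that path ends. For while programs with lists and a fixed number of variables, reachability under a heap bound $k$ is therefore polynomial in $k$.

For recursive programs the natural bound is on the *visible* heap [3]. Rot, Asăvoae, de Boer, Bonsangue and Lucanu [15] study this bound for their language Shylock. They give a pushdown semantics in which extra variables mark the cut points, and they ask whether it keeps a single representative of each isomorphism class. We ask a question that comes before theirs. Does the number of visible heaps up to isomorphism bound the cost of model checking at all? If it does not, what does?

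In this paper we answer the question for read-only clients of libraries that permute the objects of a heap without changing its shape. The cost is governed by the order of the group $G$ that the library generates, and by no other feature of that group. Time polynomial in $|G|$ and the program size suffices. Conversely, for every correct deterministic algorithm and every library, some client of polynomial size takes time $|G|^{1/16}$, up to a polynomial factor. Thus a fixed power of the factor $|G|$ that isomorphism removes always comes back.

The reason is that a call returns, invisibly, the permutation it has applied, and the pending callers can read this permutation through their cut points. We show that in every permutation group these hidden return values support general computation on words of about $\frac14\log|G|$ bits.

**Structure of the paper.** Section 2 defines libraries and clients and proves the upper bound. Section 3 contains the simulation and its correctness proof. Section 4 derives the lower bounds, and Section 5 concludes.

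**Related work.** Cut points are due to Rinetzky, Bauer, Reps, Sagiv and Wilhelm [13]. They are a known obstacle to procedure summaries, and shape analyses commonly forbid them [14] or bound their number [8]. The exact methods of [3, 15] keep them all. Our lower bounds apply to every exact method, however it represents cut points.

Bouajjani et al. [1] show that non-recursive programs with lists are bisimilar to counter automata. Section 4 shows that a step-for-step extension to recursion cannot work with few counters.

Reachability is EXPTIME-complete for recursive Boolean programs [7], where the visible states are already exponential in number. The closest earlier result is that of Murawski, Ramsay and Tzevelekos [11] on pushdown register systems, which does not need many visible states. We compare it with ours at the end of Section 4.

Our proof uses context-free grammars over a permutation group, extended with tests. Lohrey, Rosowski and Zetzsche [10] prove that membership is PSPACE-complete for such grammars without tests. We use the standard stabilizer chains of Sims [5, 16], together with a version of the Lehmer code for an arbitrary permutation group. The encoding of Turing machines by Horn clauses is also standard [4].

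## 2 Libraries: moving objects without changing the heap

We recall Shylock from [15]. A program has finitely many global variables, including the constant $\mathit{nil}$, and finitely many local variables, fields and procedures. Procedure bodies are given by

$$
\begin{aligned}
B ::={}& x.f:=y \mid x:=y.f \mid x:=y \mid x:=\mathrm{new}\mid \mathrm{skip}\\
&\mid [x=y]B \mid [x\ne y]B \mid B+B \mid B;B \mid p .
\end{aligned}
$$

The statements $x:=y$ and $\mathrm{skip}$ are derived in [15], and we take them as primitive. We use the concrete semantics. A false guard blocks, and $+$ is nondeterministic choice. A call saves the local variables and sets them to nil, and the matching return restores them. A program *can terminate* if some computation returns from its initial procedure. This is a reachability property, so lower bounds for it are lower bounds for model checking.

The *global heap* is the part of the heap reachable from the global variables. The *visible heap* is the part reachable from the global and the current local variables; it carries no marks for cut points. We do not count the undefined object $\bot$. A computation is *$k$-bounded* if all its visible heaps have at most $k$ objects. An isomorphism preserves variables and fields, so between two global heaps there is at most one. Logarithms are binary.

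**Definition 1 (Library).** A *library* $\Lambda$ consists of a heap $H$ and finitely many procedures, called *operations*. The heap has $k\ge1$ objects, all reachable from global variables, and its local variables are nil. The body of an operation is a sequence of assignments without $\mathrm{new}$. A call to it on $H$ must return with a global heap isomorphic to $H$.

We write $|\Lambda|$ for the length of an explicit description of $\Lambda$, so $k\le|\Lambda|$. Number the objects of $H$ from $1$ to $k$. In any global heap isomorphic to $H$, the object corresponding to $i$ is said to be at *position* $i$. We write $x:=@i$ for a sequence of at most $k$ assignments to $x$ that follows a path from a global variable to position $i$.

An operation leaves the same objects in the global heap, but may move them. The *effect* of an execution is the permutation $\pi$ such that the object starting at position $i$ ends at position $\pi(i)$. Effect $\pi$ followed by effect $\sigma$ gives $\sigma\pi$. The effect $\pi_a$ of an operation $a$ does not depend on the copy of $H$ on which it runs. The *group of the library* is the subgroup $G=G(\Lambda)$ of $S_k$ generated by the $\pi_a$.

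**Definition 2 (Client).** A *client* of $\Lambda$ is a finite set of further procedures, one of them initial, that use two local variables $x,y$. They may call each other and the operations. They contain no field update, no $\mathrm{new}$, and no assignment to a global variable. A client is started on $H$.

**Example 1.** For $k\ge3$, the *ring* of size $k$ has one field $f$ and one global variable $g$ besides nil. The variable $g$ points into a cycle of $k$ objects, and position $i$ is $g.f^{\,i-1}$. The operations are

$$
\begin{aligned}
\mathit{rot} &:: g:=g.f\\
\mathit{swap} &:: x:=g.f;\ y:=x.f;\ g.f:=y;\ y:=y.f;\ x.f:=y;\ y:=g.f;\ y.f:=x .
\end{aligned}
$$

Their effects are the cyclic shift and the transposition $(2\ 3)$, so $G=S_k$. By taking suitable concatenations of these two bodies as operations, we obtain a library for every subgroup of $S_k$. ∎

Call a client *deterministic* if all its choices have the form $[u=v]B+[u\ne v]B'$. Call it *cut point free* if $x$ and $y$ are nil whenever it makes a call.

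**Proposition 1.** *Let $P$ be a client of $\Lambda$.*

1. *All computations are $k$-bounded, and together they contain at most $(k+1)^2+|\Lambda|$ visible heaps up to isomorphism.*
2. *Whether $P$ can terminate is decidable in time polynomial in $|\Lambda|+|P|+|G|$.*
3. *For deterministic clients, and for cut point free clients, time polynomial in $|\Lambda|+|P|$ suffices.*

*Proof.* No object is created. In client code the global heap is isomorphic to $H$, so the visible heap is determined by the valuation $\lambda:\{x,y\}\to\{1,\dots,k,\bot\}$ giving the positions of the local variables. Inside an operation it is determined by the program point. This proves (1).

For each substatement $B$ of $P$, let $S(B)$ be the set of triples $(\lambda,\pi,\lambda')$ such that $B$, started with valuation $\lambda$, can finish with effect $\pi$ and valuation $\lambda'$. By induction on executions, these are the least sets satisfying the following clauses.

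- Assignments and $\mathrm{skip}$ have effect $1$ and update $\lambda$ as they would in $H$.
- A guard restricts $\lambda$, and a choice takes the union.
- If $(\lambda,\pi,\lambda')\in S(B)$ and $(\lambda',\sigma,\lambda'')\in S(B')$, then $(\lambda,\sigma\pi,\lambda'')\in S(B;B')$.
- A call has the triples $(\lambda,\pi,\pi\circ\lambda)$, where $\pi(\bot)=\bot$. For an operation $a$ we take $\pi=\pi_a$. For a client procedure, $\pi$ is any effect of its body from the nil valuation.

Iteration computes these sets in time polynomial in the input and the number of triples. Each set has at most $(k+1)^4|G|$ triples, which proves (2). For a deterministic client, each $S(B)$ has at most one triple for each $\lambda$. For a cut point free client, the last clause is needed only for the nil valuation, and then the component $\pi$ can be dropped everywhere. This proves (3). ∎

## 3 Computing with cut points

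Consider the procedure $p::\mathit{swap}+\mathrm{skip}$ on a ring. Both branches return the same heap up to isomorphism. Nevertheless, a caller that executes

$$x:=@2;\ p;\ y:=@2;\ [x=y]\,\mathrm{skip}$$

finds out which branch was taken, because the object in $x$ is a cut point of the call. The inspection changes nothing, so the next caller on the stack can inspect another entry of the same effect. An effect is thus a return value that can be read any number of times.

The difficulty is to combine the values returned by two calls, since the caller sees only their product. If $G$ had two large subgroups acting on disjoint sets of positions, each call could use one of them. We cannot assume this of an arbitrary group. We therefore encode a word in $G$ in two ways. The first encoding can be read. The second is never read: it is only written and cancelled.

We begin by replacing clients with a more convenient notation.

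**Definition 3 (System).** A *system* over $\Lambda$ has finitely many variables and finitely many rules of the forms

$$X\to1,\qquad X\to\pi_a,\qquad X\to YZ,\qquad X\to Y[i\mapsto j].$$

The variables denote the least subsets of $G$ such that each left side contains its right side. Here $YZ=\{\pi\sigma\mid\pi\in Y,\sigma\in Z\}$, and the *test* $Y[i\mapsto j]$ denotes $\{\pi\in Y\mid\pi(i)=j\}$.

A *derivation* of $\pi\in X$ is a finite tree of rule applications establishing it.

**Lemma 1.** *From a system one can compute in polynomial time client procedures $p_X$ such that the terminating calls of $p_X$ have exactly the effects in $X$. A call with effect $\pi$ takes at least as many steps as some derivation of $\pi\in X$ has nodes.*

*Proof.* The body of $p_X$ is a choice with one branch for each rule for $X$. The four kinds of rule give, respectively,

$$\mathrm{skip},\qquad a,\qquad p_Z;\,p_Y,\qquad x:=@i;\ p_Y;\ y:=@j;\ [x=y]\,\mathrm{skip}.$$

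If there is no rule, the body is $[x\ne x]\,\mathrm{skip}$. In the last kind of branch, suppose that $p_Y$ has effect $\pi$. The restored variable $x$ then refers to the object at position $\pi(i)$, so the guard holds exactly when $\pi(i)=j$. By induction, the trees of calls to the $p_X$ in terminating executions are exactly the derivations. ∎

**Coordinates.** Let $G_i$ be the subgroup of $G$ fixing each of $1,\dots,i$, so $G_0=G$ and $G_k=\{1\}$. Let $O_i$ be the orbit of $i$ under $G_{i-1}$, and put $d_i=|O_i|$. Then $|G|=d_1\cdots d_k$. Choose $u_{i,0},\dots,u_{i,d_i-1}\in G_{i-1}$ sending $i$ to the different points of $O_i$.

The Schreier–Sims method computes all these data in polynomial time. It also expresses any given member of $G$, in polynomial time, by a straight-line program of products and inverses over the generators [5, 16].

The *$i$-th rank* of $\pi\in G$ is

$$r_i(\pi)=|\{\delta\in O_i\mid \pi(\delta)<\pi(i)\}|.$$

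For $G=S_k$ the ranks form the Lehmer code.

**Lemma 2.** *Let $0\le m\le k$.*

1. *The map $(r_1,\dots,r_k)$ is a bijection from $G$ to $\prod_i\{0,\dots,d_i-1\}$.*
2. *If $\kappa\in G_m$ and $i\le m$, then $r_i(\pi\kappa)=r_i(\pi)$.*
3. *The products $u_{m+1,e_{m+1}}\cdots u_{k,e_k}$ lie in $G_m$, and different index sequences give different products.*

*Proof.* For (1), let $i$ be the first point at which $\pi$ and $\pi'$ differ. Then $\pi^{-1}\pi'\in G_{i-1}$, so $\pi(O_i)=\pi'(O_i)$. The points $\pi(i)$ and $\pi'(i)$ are different members of this set, so $r_i(\pi)\ne r_i(\pi')$. The map is therefore injective, and it is bijective by counting.

For (2), note that $\kappa$ fixes $i$ and permutes $O_i$.

For (3), every factor lies in $G_m$, and every factor after the first fixes $m+1$. Hence the image of $m+1$ determines $e_{m+1}$. Cancel the first factor and repeat. ∎

With auxiliary variables, right sides of rules may be arbitrary expressions built from unions, products and tests. We need three further abbreviations.

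**Lemma 3.** *Rules defining each of the following can be computed in polynomial time:*

1. *the set $G$, and $\{\sigma\}$ for any given $\sigma\in G$;*
2. *the rank test $\{\pi\in Y\mid r_i(\pi)=c\}$, for a variable $Y$;*
3. *the set $Y^{-1}=\{\pi^{-1}\mid\pi\in Y\}$, for a variable $Y$ of a given system.*

*Proof.* (1) Since $G$ is finite, it is defined by the rules $X\to1$ and $X\to X\pi_a$. For $\sigma$, use a straight-line program, and replace each inverse by the $(k!-1)$-th power, computed by repeated squaring.

(2) List $O_i$ as $\delta_1,\dots,\delta_d$. The variable $Y_{j,l,e}$ will contain those $\pi\in Y$ with $\pi(i)=j$ that send exactly $e$ of $\delta_1,\dots,\delta_l$ below $j$. The rules are

$$
\begin{aligned}
Y_{j,0,0}&\to Y[i\mapsto j],\\
Y_{j,l,e+1}&\to Y_{j,l-1,e}[\delta_l\mapsto j'] &&(j'<j),\\
Y_{j,l,e}&\to Y_{j,l-1,e}[\delta_l\mapsto j'] &&(j'\ge j).
\end{aligned}
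$$

The required set is $\bigcup_jY_{j,d,c}$.

(3) Make a copy of the system. Reverse every product, replace each test $[i\mapsto j]$ by $[j\mapsto i]$, and invert the constants using (1). ∎

**Two encodings of a word.** Fix an integer $s\ge1$ with

$$k^2\,16^s\le|G|. \tag{$*$}$$

Put $b_i=\lfloor\log d_i\rfloor$. Then $\frac12\log d_i\le b_i\le\log k$, and so $\sum_ib_i\ge2s+\log k$. Let $m$ be least with $b_1+\dots+b_m\ge s$. This sum is less than $s+\log k$, hence $b_{m+1}+\dots+b_k\ge s$. We can therefore choose integers $0\le c_i\le b_i$ with

$$c_1+\dots+c_m=s=c_{m+1}+\dots+c_k .$$

Cut a word $w\in\{0,1\}^s$ into consecutive blocks $w_1,\dots,w_m$ of lengths $c_1,\dots,c_m$. Cut it a second time into blocks $w_{m+1},\dots,w_k$ of lengths $c_{m+1},\dots,c_k$. We read blocks as binary numbers, the empty block being $0$, so that $w_i<d_i$. Define

- $t_w$ as the element of $G$ with ranks $(w_1,\dots,w_m,0,\dots,0)$;
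- $v_w$ as the product $u_{m+1,w_{m+1}}\cdots u_{k,w_k}$.

Put $K=G_m$ and $T=\{t_w\mid w\in\{0,1\}^s\}$. By Lemma 2, the $v_w$ are distinct elements of $K$, and for every $\kappa\in K$ the first $m$ ranks of $t_w\kappa$ spell $w$. Consequently

$$t_w^{-1}t_{w'}\in K\iff w=w', \tag{1}$$

$$t_w\kappa\in T\iff\kappa=1\qquad(\kappa\in K). \tag{2}$$

A system can intersect a set with $K$, by the tests $[i\mapsto i]$ for $i\le m$. It can intersect a set with $T$, by successively requiring $r_i<2^{c_i}$ for $i\le m$ and $r_i=0$ for $i>m$. In particular it can define $T=G\cap T$. Finally, it can test any chosen bit of $w$ in an element $t_w\kappa$ with $\kappa\in K$, by a union of at most $k$ rank tests.

**Correctness.** A *transducer* is a deterministic finite automaton that outputs one bit for each bit it reads. It defines a partial function $f$ on $\{0,1\}^s$, whose value $f(w)$ is the output when $w$ is accepted. The next lemma combines the results of two calls.

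**Lemma 4.** *Let $X,Y$ be variables and $f$ a transducer. One can compute in polynomial time rules for a new variable $X\ltimes_fY$ with the following property. In any system containing these rules in which $X,Y\subseteq T$,*

$$X\ltimes_fY=\{t_w\in X\mid f(w)\text{ is defined and }t_{f(w)}\in Y\}.$$

*Moreover, every derivation of $t_w\in X\ltimes_fY$ contains disjoint derivations of $t_w\in X$ and of $t_{f(w)}\in Y$.*

*Proof.* We first define the set

$$X^f=\{t_wv_{f(w)}\mid t_w\in X,\ f(w)\text{ is defined}\}.$$

Take fresh variables $X_{i,q}$, for $m\le i\le k$ and $q$ a state of $f$. Add $X_{m,q_0}\to X$ for the initial state $q_0$. Suppose that $i>m$ and that $f$ goes from $q$ to $q'$ on a block $\beta\in\{0,1\}^{c_i}$ with output $\gamma$. Then add

$$X_{i,q'}\to X_{i-1,q}[w_i=\beta]\cdot u_{i,\gamma}.$$

Here $[w_i=\beta]$ stands for $c_i$ tests on bits of the word spelled by the first $m$ ranks. There are at most $k$ blocks $\beta$, so the number of rules is polynomial.

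Every multiplier lies in $K$, so a derivation that starts from $t_w$ reads the same word $w$ throughout. It follows the run of $f$ on $w$ and appends the factors of $v_{f(w)}$ in order. Thus $X^f$ is the union of the $X_{k,q}$ with $q$ accepting.

Apply this construction to $T$ and the identity function, and invert by Lemma 3. This gives a variable

$$E=\{v_z^{-1}t_z^{-1}\mid z\in\{0,1\}^s\}$$

whose rules do not involve $X$ or $Y$. Now set

$$X\ltimes_fY\ \to\ \bigl(X^f\cdot((E\cdot Y)\cap K)\bigr)\cap T .$$

An element of $E\cdot Y$ has the form $v_z^{-1}t_z^{-1}t_{w'}$ with $t_{w'}\in Y$. By (1), it lies in $K$ exactly when $z=w'$, and it then equals $v_{w'}^{-1}$. The outer product therefore consists of the elements $t_wv_{f(w)}v_{w'}^{-1}$ with $t_w\in X$ and $t_{w'}\in Y$. By (2), such an element lies in $T$ exactly when $v_{f(w)}=v_{w'}$, that is, when $w'=f(w)$. It then equals $t_w$.

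A derivation through these rules uses one element of $X$ in the left factor and one element of $Y$ in the right factor. The calculation identifies them as $t_w$ and $t_{f(w)}$. ∎

A *Horn program of width $s$* has finitely many predicates on $\{0,1\}^s$, one of them the *goal*, and finitely many clauses

$$A(w)\leftarrow B_1(f_1(w)),\dots,B_r(f_r(w))\qquad(r\ge0),$$

where the $f_j$ are transducers. A clause applies to each $w$ on which all its $f_j$ are defined. Proofs are finite trees of clause instances. The program *succeeds* if its goal is provable of some word.

**Theorem 1 (Simulation).** *Given a library and a Horn program whose width satisfies $(*)$, one can compute in polynomial time a client that can terminate if and only if the Horn program succeeds. Each terminating computation has at least as many steps as some proof of the goal has nodes.*

*Proof.* Take a variable $X_A$ for each predicate $A$, and translate the clause above into

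$$X_A\to(\cdots(T\ltimes_{f_1}X_{B_1})\cdots)\ltimes_{f_r}X_{B_r}.$$

Every argument of $\ltimes$ denotes a subset of $T$, because the rule for $\ltimes$ ends in an intersection with $T$. So Lemma 4 applies.

If $A(w)$ is provable, then $t_w\in X_A$, by induction on the proof. Conversely, consider a derivation of $t_w\in X_A$ that ends with the rule displayed. By $r$ applications of Lemma 4, all $f_j(w)$ are defined, and the derivation contains pairwise disjoint proper subderivations of $t_{f_j(w)}\in X_{B_j}$. By induction, $A(w)$ has a proof with no more nodes than the derivation.

Apply Lemma 1, and let the procedure of the goal be initial. ∎

## 4 The cost of model checking clients

We now apply the simulation to running time, to the size of pushdown systems, and to a single program with a growing heap. We first record the usual tableau construction in the form we need. Our single-tape machines are deterministic. They start on an end marker in cell $0$, which they never overwrite or pass.

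**Lemma 5.** *Given a single-tape machine $M$, an input $z$, and $n\ge2$ in unary, one can compute in polynomial time a Horn program of width $2n$ that succeeds if and only if $M$ accepts $z$ in fewer than $2^n$ steps.*

*Proof.* Read a word as a pair $(t,p)$ of $n$-bit numbers, least significant bit first. The content of a cell is its symbol, together with the state if the head is there. Let halting configurations repeat. Let $\varphi(a,b,c)$ be the next content of a cell with content $b$ and neighbours $a$ and $c$. Take the clauses

$$C_{\varphi(a,b,c)}(t,p)\leftarrow C_a(t-1,p-1),\ C_b(t-1,p),\ C_c(t-1,p+1).$$

Here $t-1$ is undefined for $t=0$, and $p\pm1$ is taken modulo $2^n$. These maps have transducers with $O(n)$ states.

Add a clause $\top(w)\leftarrow{}$ with empty body, and the clauses $C_a(w)\leftarrow\top(e_a(w))$. The function $e_a$ is the identity restricted to those pairs $(0,p)$ for which cell $p$ initially has content $a$. A trie of the input positions gives a transducer for it with $O(n(|z|+1))$ states. Finally, let the goal follow from each $C_a$ for which $a$ contains the accepting state.

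The head never moves left from cell $0$, and it cannot reach cell $2^n-1$ before time $2^n-1$. So the wrap-around has no influence. By induction on $t$, the atom $C_a(t,p)$ is provable exactly when cell $p$ has content $a$ at time $t$. ∎

**Running time.** The next bound holds for each library separately, even against an algorithm designed for a particular class of libraries.

**Theorem 2 (Lower bound).** *Let $\mathcal C$ be any class of libraries. Let $\mathcal A$ be a deterministic multi-tape Turing machine that decides, for every $\Lambda\in\mathcal C$ and every client of $\Lambda$, whether the client can terminate. There is a polynomial $q$ such that every $\Lambda\in\mathcal C$ has a client of size at most $q(|\Lambda|)$ on which $\mathcal A$ takes at least*

$$|G(\Lambda)|^{1/16}\big/\,q(|\Lambda|)$$

*steps.*

*Proof.* If $|G|<2^{16}k^2$, the bound is trivial for a suitable $q$. Otherwise let $n\ge2$ be greatest with $k^22^{8n}\le|G|$. Then $2^n>\frac12(|G|/k^2)^{1/8}$, and the width $2n$ satisfies $(*)$. Lemma 5 and Theorem 1 give, in polynomial time, a client $R(M,z,\Lambda)$ that can terminate exactly when $M$ accepts $z$ in fewer than $2^n$ steps.

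Let $D$ be a single-tape machine that acts as follows on an input $z=\langle M,\Lambda\rangle$. It computes $R(M,z,\Lambda)$, runs $\mathcal A$ on this client, and accepts exactly when $\mathcal A$ answers that it cannot terminate. The machine $D$ does not depend on $\Lambda$.

Take $z=\langle D,\Lambda\rangle$ and $P=R(D,z,\Lambda)$. The size of $P$ is polynomial in $|\Lambda|$. Let $\tau\ge1$ be the running time of $\mathcal A$ on $\Lambda$ and $P$. With the quadratic simulation of several tapes by one, $D$ halts on $z$ within $c(\tau+q_0(|\Lambda|))^2$ steps, for a constant $c$ and a polynomial $q_0$.

Suppose that this number is less than $2^n$. Then $D$ accepts $z$ exactly when $P$ can terminate, contrary to the definition of $D$. Hence

$$c\,\tau^2\,(1+q_0(|\Lambda|))^2\ \ge\ 2^n\ >\ \tfrac12\,(|G|/k^2)^{1/8},$$

and the claim follows since $k\le|\Lambda|$. ∎

Together with Proposition 1, this identifies the tractable classes.

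**Corollary 1.** *Whether clients of libraries in $\mathcal C$ can terminate is decidable in polynomial time if and only if $|G(\Lambda)|$ is bounded by a polynomial in $|\Lambda|$ on $\mathcal C$.*

**Corollary 2.** *Whether a client of a ring can terminate is EXPTIME-complete. Every deterministic algorithm for this problem needs time $2^{\Omega(k\log k)}$ on clients of size polynomial in $k$. These programs have one field, one global variable besides nil, two local variables, and $O(k^2)$ visible heaps up to isomorphism.*

*Proof.* Membership and the number of heaps follow from Proposition 1. The time bound is Theorem 2 with $|G|=k!$. For hardness, use Lemma 5 with $n$ polynomial in the input length, and Theorem 1 with a ring of size $k=O(n)$ such that $k!\ge k^22^{8n}$. ∎

On a ring, the semantics of [15] uses at most $k$ cut point variables and hence $2^{O(k\log k)}$ heaps. It is therefore optimal for rings up to the constant in the exponent.

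**Clients as pushdown systems.** The size of an exact abstraction can be bounded below regardless of the time spent in finding it. Consider a pushdown system with control locations $\Delta$ and stack alphabet $\Sigma$. It starts with one stack symbol, and each rule replaces the top symbol by at most two. It represents a client *step for step* if its runs that empty the stack have the same set of lengths as the terminating computations of the client.

**Theorem 3.** *Every library has a client of size polynomial in $|\Lambda|$ such that any pushdown system representing it step for step satisfies*

$$|\Delta|^2\,|\Sigma|\ \ge\ \frac{|G|^{1/4}}{2\sqrt k}.$$

*Proof.* If $|G|<16k^2$, the right side is less than $1$. Otherwise take the greatest $s$ satisfying $(*)$, so that $2^s$ exceeds the right side. Read words as numbers and consider the Horn program

$$A(0),\qquad A(w)\leftarrow A(w-1),\,A(w-1),\qquad \mathit{Goal}(2^s-1)\leftarrow A(2^s-1).$$

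Restrictions to a single word are expressed by partial transducers, as in Lemma 5. The program succeeds, and every proof of its goal has at least $2^{2^s}$ nodes. The client of Theorem 1 can therefore terminate, but not in fewer than $2^{2^s}$ steps.

A run that empties the stack is described by a tree with one node per step and at most two children per node. Each node is labelled by the location and top symbol before the step, and by the location reached when that stack level is removed. In a shortest run no label repeats along a branch, since otherwise the lower subtree could replace the upper one. Such a run has fewer than $2^{|\Delta|^2|\Sigma|}$ steps. Hence $|\Delta|^2|\Sigma|>2^s$. ∎

Suppose, for instance, that the control locations and stack symbols each consist of one of polynomially many labels and $c$ counters bounded by $k$. Then $|\Delta|^2|\Sigma|\le k^{O(c+1)}$, and rings force $c=\Omega(k)$. In the translation of [1] for programs without recursion, the number of counters depends only on the number of program variables.

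**A fixed program.** So far the client has grown with $k$. For lists this can be avoided if we allow a general Shylock program with a fixed number of variables. Start such a program with one global variable pointing to an acyclic list of $k\ge2$ objects. Its *spectrum* is the set of $k$ for which it can terminate. It has *linear allocation* if, for some constant $c$, no computation creates more than $ck$ objects.

**Theorem 4.** *For a set $N$ of integers $k\ge2$, the following are equivalent.*

1. *Membership of $k$ in $N$ is decidable in time $k^{O(k)}$.*
2. *$N$ is the spectrum of a Shylock program with linear allocation.*
3. *$N$ is the spectrum of a Shylock program with linear allocation and one field.*

*Proof.* Clearly (3) implies (2). Under (2), the concrete semantics is a pushdown system of size $k^{O(k)}$, and pushdown reachability is decidable in polynomial time [2]. This gives (1).

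Assume (1). Some single-tape machine decides $N$ on input $1^k$ in fewer than $2^n$ steps, where $n=ek\lceil\log k\rceil$ for a constant $e$. Choose $c\ge3$ such that $(ck)!\ge(ck)^22^{8n}$ for all $k\ge2$. Lemma 5 and the proof of Theorem 1 give, in time polynomial in $k$, a system over the ring of size $ck$ whose goal variable is nonempty exactly when $k\in N$. We construct one program that interprets all these systems.

Code the variables of the system and the positions of the ring by tuples over $\{1,\dots,k\}$ of a fixed length. The following then become relations on $\{1,\dots,k\}$, computable in time polynomial in $k$: the four kinds of rule, the goal variable, the first position, and the successor on positions. Every such family of relations is defined by a single Datalog program over $(\{1,\dots,k\},\mathit{succ},\mathit{first},\mathit{last})$, with negation allowed on these three relations [4, 6, 12].

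Shylock can evaluate this Datalog program without changing a field. A number is a reference into the input list, and the three basic relations and their negations are tested by guards. A recursive procedure guesses a number by walking along the list. Each Datalog predicate becomes a procedure that chooses a clause, guesses its remaining variables, and checks its atoms in turn. Parameters and results pass through global variables, as in [15]. A call can terminate exactly when its atom is derivable.

The interpreter takes the code of a system variable. It guesses a rule for that variable, confirms the rule by a Datalog call, and executes the corresponding branch of Lemma 1, calling itself in place of $p_Y$ and $p_Z$. To find the object at position $i$, it returns $g$ if $i$ is the first position. Otherwise it guesses and confirms the predecessor of $i$, finds the object there, and follows $f$. Only $\mathit{rot}$ and $\mathit{swap}$ change the ring, so the proof of Lemma 1 applies unchanged.

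The initial procedure builds the ring, creating $c$ objects for each object of the input list. It then guesses and confirms the goal variable and calls the interpreter. No further object is created, and only the field $f$ is used. ∎

By the time hierarchy theorem, some fixed program with one field and linear allocation thus has a spectrum that is not decidable in time $O(k^k)$. By the count in the introduction, that program has only $k^{O(1)}$ visible heaps up to isomorphism.

**Clients and [11].** Murawski, Ramsay and Tzevelekos prove that reachability in pushdown register systems is EXPTIME-complete, even if the registers always hold pairwise distinct names. All register contents are then isomorphic. The observation that a stack can recover information from a symmetric state is therefore theirs, and the EXPTIME-hardness in Corollary 2 is best seen as a heap version of their theorem.

Their machines, however, may overwrite any register. A client cannot write to the heap and must work with whichever permutations its library offers. Theorems 1 to 3 show that every group, whether abelian, solvable or neither, yields a constant fraction of its $\log|G|$ bits, up to an additive $O(\log k)$. This is what gives a bound for each library and the classification in Corollary 1. To our knowledge these results are new, as is the characterization in Theorem 4.

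## 5 Conclusions

The number of visible heaps up to isomorphism does not govern the cost of model checking recursive programs. For read-only clients of shape-preserving, non-allocating libraries, the worst-case cost lies between two fixed powers of the order of the library's group, up to polynomial factors. Both cut points and nondeterminism are needed for this: without either one, the problem is polynomial for every library.

**Future work.** We have not tried to optimize the exponents. Operations that replace objects by fresh ones generate a monoid of partial injections in place of a group, and our cancellation argument does not cover that case. The simulation also makes several recursive calls in sequence. We do not know whether clients with at most one such call per branch can obtain $\Omega(\log|G|)$ bits of working memory from every group.
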